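# Online Boosting for Multi-label Ranking with Dependent Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many weak learners with edge $\gamma$ an online booster needs to rank all labels correctly on a $1-\epsilon$ fraction of the rounds, when the possible label sets form a known family. For boosters that reweight each label separately and decode arbitrarily, the answer is $\Theta(\gamma^{-2}\ln(A/\epsilon))$ for every family, where $A$ is Ambainis's adversary bound from quantum query complexity. For unrestricted boosters and families without nested sets, we introduce a combinatorial dimension that determines the answer up to constant factors at each fixed edge. We prove that coupling the labels during training then saves at most a factor $O(\gamma^{-1}\ln 2d)$, where $d$ bounds the VC dimension of the family and of its dual. This factor is attained. For a binary taxonomy with $k$ labels, the optimal number of learners grows as $\gamma^{-2}\ln\ln k$, although it does not grow at all when the learners' errors are independent.

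## 1. INTRODUCTION

In *multi-label ranking* (MLR), each instance has a set of relevant labels, and the learner tries to place them ahead of the others. The labels usually depend on one another. For example, a document filed under a topic also belongs to all parent topics, so few of the $2^k$ subsets of $k$ labels can occur. How much a learner gains from such dependence is a basic question in the area (Dembczyński et al., 2012). The usual baseline is *binary relevance*, which trains a separate predictor for each label.

*Boosting* gives this question a quantitative form: how many weak learners are needed for a given accuracy? Freund (1995) settled the binary batch case, and Beygelzimer et al. (2015) the binary online case. Jung et al. (2017) treated multi-class problems. Jung and Tewari (2018) showed that $\Theta(\gamma^{-2}\ln(1/\epsilon))$ learners are optimal for online MLR. Their lower bound treats $k$ as a constant and uses random label sets and independent learners, so it does not describe the effect of label structure.

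The closest earlier guarantee that uses such structure is the analysis of output codes by Schapire and Singer (1999) and Allwein et al. (2000). It gives $O(\gamma^{-2}\ln(k/(\Delta\epsilon)))$ learners when distinct label sets differ in at least $\Delta$ places. For a taxonomy this is of order $\ln k$, whereas we show that the truth is $\ln\ln k$. Other work reduces the number of learners by restricting the weak hypotheses (Alon et al., 2023) or the target concepts (Prairie and Tan, 2026). We restrict neither. For independent noise, Szegedy and Chen (2004) showed that the number of noisy copies of each bit needed to compute a total Boolean function is logarithmic in its sensitivity. Weak learners can correlate their errors, and for dependent labels this makes the problem harder.

We obtain three main results.

1. For binary relevance training with arbitrary label weights and an arbitrary decoder, we determine the number of learners up to absolute constants, for every family, edge and accuracy (Corollary 6).
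2. For arbitrary boosters and families without nested sets, we determine it at every fixed edge through a new *survival dimension* (Theorems 9 and 10).
3. We determine the largest possible gap between the two (Corollary 12 and Theorem 14). At a fixed edge and bounded VC dimension, both numbers are logarithmic in the number of yes/no questions needed to identify a label set. In general the gap is unbounded.

Section 2 reduces online boosting to a problem about one round. Section 3 presents the algorithms and lower bounds, and Section 4 works out examples.

## 2. PRELIMINARIES

We write a label set as a vector $y\in\{-1,1\}^k$, with $y[l]=1$ when label $l$ is relevant. The booster knows a family $\mathcal Y$ of label sets. At time $t$, an adversary chooses an instance $x_t$ and a set $y_t\in\mathcal Y$. The booster outputs a ranking and makes a *mistake* unless all relevant labels precede all irrelevant ones. The number of mistakes bounds the total of any $[0,1]$-valued loss that vanishes on correct rankings, including the rank loss.

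Two label sets *conflict* if neither contains the other. No ranking is correct for two conflicting sets. A collection without conflicts is a chain, so one ranking is correct for all its members. We assume that $\mathcal Y$ contains a conflicting pair.

The coordinatewise product is written $y\circ z$. For a nonnegative vector $\mu$, let
$$\mu(y\ne z):=\sum_{l:\,y[l]\ne z[l]}\mu[l].$$
Throughout, $0<\gamma\le 1/4$ and $0<\epsilon\le1/16$. Hidden constants are absolute unless stated otherwise.

### 2.1. Weak Learners and Label Weights

A weak learner predicts a set of labels $h_t\in\{-1,1\}^k$, which need not belong to $\mathcal Y$. It then receives $y_t$ and a weight vector $w_t\ge0$ with $\|w_t\|_1\le1$.

**Definition 1. (OnlineWLC)** A learner satisfies OnlineWLC$(\delta,\gamma,S)$ in its interaction with an adversary and a booster if, for every $T$, with probability at least $1-\delta$,
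$$\sum_{t=1}^T w_t\cdot(\gamma\mathbf 1-y_t\circ h_t)\le S.$$

This is the online form of the condition behind AdaBoost.MH (Schapire and Singer, 1999). It is also a case of the condition of Jung and Tewari (2018). To see this, give every label a companion that is relevant exactly when the label is not, and encode a predicted set by the uniform distribution on it. Their edge is then $\gamma/k$, and $S$ is rescaled.

### 2.2. Boosting Schema

A booster uses $N$ learners and accesses the instance only through them. In round $t$ it takes three steps.

1. Collect the predictions $h_t^1,\dots,h_t^N$ and output a ranking.
2. Receive $y_t$.
3. For each $i$, compute $w_t^i$ from $y_t$ and $h_t^1,\dots,h_t^{i-1}$, and pass it to learner $i$.

Every step may also use earlier rounds and random coins.

The booster is *label-wise* if $w_t^i[l]$ depends on the current predictions only through $h_t^1[l],\dots,h_t^{i-1}[l]$. This includes running a binary booster on each label. The weights may still depend on all of $y_t$, and the ranking may depend on all predictions.

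A booster *attains error* $\epsilon$ if its expected fraction of mistakes has limit superior at most $\epsilon+N\delta$ whenever its learners satisfy OnlineWLC$(\delta,\gamma,S)$. Let $N_{\rm all}$ be the least $N$ for which some booster attains error $\epsilon$. Let $N_{\rm lw}$ be the same quantity for label-wise boosters.

### 2.3. Reduction to One Round

A *source* for $y$ is a distribution of transcripts $H=(h^1,\dots,h^N)$. It is *valid* with edge $g\in(0,1/2]$ if
$$\mathbb E\big[y[l]h^i[l]\;\big|\;h^1,\dots,h^{i-1}\big]\ge g\qquad\text{for all }i,l.$$
It is *label-wise valid* if this holds when we condition only on $h^1[l],\dots,h^{i-1}[l]$.

A *decoder* is a randomized map from transcripts to rankings. Let $\operatorname{err}(y,H)$ be the probability that its output on $H$ is a mistake for $y$. Define $V(N,g)$ as the minimum over decoders of the largest expected error over $y\in\mathcal Y$ and valid sources for $y$. Define $V_{\rm lw}(N,g)$ with label-wise valid sources instead.

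The next lemma is a form of the duality behind drifting games (Schapire, 2001; Mukherjee and Schapire, 2013).

**Lemma 2.**

(a) There are a decoder and nonnegative vectors $c_y^i=c_y^i(h^1,\dots,h^{i-1})$ such that, for all $y$ and $H$,
$$\operatorname{err}(y,H)\le V(N,g)+\sum_{i=1}^N c_y^i\cdot(g\mathbf 1-y\circ h^i).\tag{1}$$

(b) Some booster with $N$ learners attains error $V(N,\gamma)$.

(c) No booster with $N$ learners attains error below $V(N,2\gamma)$.

The same statements hold for $V_{\rm lw}$ and label-wise boosters. In that case $c_y^i[l]$ depends only on the earlier predictions for label $l$.

*Proof.* Fix an optimal decoder and a set $y$. Validity consists of the linear constraints
$$\mathbb E\big[\mathbb 1(E)\,(g-y[l]h^i[l])\big]\le0,$$
one for each $i$, each $l$, and each value $E$ of the history being conditioned on. They are feasible, since the source may always output $y$. Linear programming duality gives (1), with the entries of $c_y^i$ as multipliers.

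For (b), take $g=\gamma$ and let $B>0$ bound all the norms $\|c_y^i\|_1$. Use the decoder from (a) and the weights $c_{y_t}^i/B$. Summing (1) over rounds gives $\sum_t\operatorname{err}(y_t,H_t)\le V(N,\gamma)T+NBS$ with probability at least $1-N\delta$.

For (c), the minimax theorem supplies a distribution of $y$ and sources with edge $2\gamma$ against which every decoder errs with probability at least $V(N,2\gamma)$. Draw the rounds independently in this way. As in earlier lower bounds, the weak predictions are generated from the true label set.

It remains to verify Definition 1. Put $X_t=w_t^i\cdot(\gamma\mathbf 1-y_t\circ h_t^i)$ and $W_t=\|w_t^i\|_1$. Given the earlier rounds and the booster's coins, $\mathbb EX_t\le-\gamma\,\mathbb EW_t$. For a label-wise booster, label-wise validity suffices for this step. Also $X_t^2\le4W_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional expectation of $e^{\gamma X_t/4}$ is at most $1$. Markov's inequality gives OnlineWLC for every $\delta$, with $S=4\ln(1/\delta)/\gamma$. Let $\delta\to0$. ∎

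## 3. ALGORITHMS WITH MATCHING BOUNDS

Label dependence can be used when decoding and when reweighting. Section 3.1 treats label-wise boosters, which use the dependence mainly through the decoder. Section 3.2 lets the errors on one label influence the weights of the others.

### 3.1. Label-wise Algorithm

Each label set has one unit of weight to spread over the labels. Two conflicting sets should both put weight on labels that distinguish them.

**Definition 3. (Adversary Bound)** Let $A=A(\mathcal Y)$ be the least number for which there are probability vectors $(p_y)_{y\in\mathcal Y}$ with
$$\sum_{l:\,y[l]\ne y'[l]}\sqrt{p_y[l]\,p_{y'}[l]}\ \ge\ \frac1A\qquad\text{for all conflicting }y,y'.\tag{2}$$

This is the positive-weight adversary bound of Ambainis (2002) in its minimax form (Laplante and Magniez, 2008; Špalek and Szegedy, 2006), applied to our conflict relation. We use only the definition. Clearly $1\le A\le k$, and optimal vectors $p_y$ can be found by a convex program.

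**Weights.** Let $\alpha=\frac12\ln\frac{1+\gamma}{1-\gamma}$ and $\rho=\sqrt{1-\gamma^2}$. For $u=\pm1$,
$$\frac{e^{-\alpha u}}{\rho}=1+\frac{\gamma}{1-\gamma^2}(\gamma-u).\tag{3}$$
With cumulative votes $s_t^i=\sum_{j\le i}h_t^j$, define the potential
$$\Phi_t^i[l]=A\,p_{y_t}[l]\,\rho^{N-i}e^{-\alpha y_t[l]s_t^i[l]}.$$
We *stop* label $l$ at the first $i\ge0$ with $\Phi_t^i[l]\ge1$, and keep its potential constant afterwards. Set $w_t^i[l]=0$ if $l$ has stopped by step $i-1$, and $w_t^i[l]=\Phi_t^{i-1}[l]/k$ otherwise.

**Algorithm Details.** OnlineBAW (Online Boosting with Adversary Weights) uses these weights. To predict, it forms the list
$$\mathcal L_t=\Big\{y\in\mathcal Y:\ A\sum_l p_y[l]\,e^{-\alpha y[l]s_t^N[l]}<1\Big\}$$
and outputs a ranking that is correct for every member. With uniform $p_y$, this is essentially the exponential-loss decoder for output codes. Class-dependent decoding weights have been used empirically by Escalera et al. (2010).

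**Theorem 4. (BAW, Mistake Bound)** OnlineBAW is well defined and label-wise. For every $T$, with probability at least $1-N\delta$, it makes at most
$$Ae^{-\gamma^2N/2}\,T+2\gamma kNS$$
mistakes.

*Proof.* Suppose that $y$ and $y'$ conflict. On a label where they differ, their exponential factors are reciprocal. By the AM–GM inequality and (2), their two expressions in the definition of $\mathcal L_t$ add up to at least $2$. Hence $\mathcal L_t$ has no conflicts, and the required ranking exists.

A mistake implies $y_t\notin\mathcal L_t$. This gives $\|\Phi_t^N\|_1\ge1$, whether or not some label has stopped. By (3),
$$\|\Phi_t^N\|_1=A\rho^N+\frac{k\gamma}{1-\gamma^2}\sum_{i=1}^Nw_t^i\cdot(\gamma\mathbf 1-y_t\circ h_t^i).$$
Sum over $t$, apply Definition 1 to each learner, and use $\rho\le e^{-\gamma^2/2}$. ∎

*Remark.* One may instead stop all labels when their total potential reaches $1$ and omit the division by $k$. That variant is not label-wise, but the same proof replaces the second term by $2\gamma NS$.

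We also record the one-round version. Use (3) with $g$ in place of $\gamma$. A label-wise valid source then satisfies $\mathbb E e^{-\alpha y[l]s^N[l]}\le\rho^N$, and Markov's inequality gives
$$V(N,g)\le V_{\rm lw}(N,g)\le Ae^{-g^2N/2}.\tag{4}$$

**Matching Lower Bound.** We now extract vectors satisfying (2) from the dual certificate (1).

**Theorem 5. (Label-wise Lower Bound)** No label-wise booster with $N$ learners attains error below $\frac14\min\{1,Ae^{-22\gamma^2N}\}$.

*Proof.* Put $g=2\gamma$ and $V=V_{\rm lw}(N,g)$. By Lemma 2(c), it suffices to bound $V$, and we may assume $V<1/4$. Group the terms of (1) by label:
$$\operatorname{err}(y,H)\le V+\sum_l\psi_{y,l}\big(h^1[l],\dots,h^N[l]\big).$$
Each $\psi_{y,l}$ has mean zero when its arguments are independent signs with mean $gy[l]$. Hence $m_y[l]:=-\min\psi_{y,l}$ is nonnegative. The histories of different labels can be chosen separately, and $\operatorname{err}\ge0$, so
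$$\|m_y\|_1\le V.\tag{5}$$

For conflicting $y,y'$, we have $\operatorname{err}(y,H)+\operatorname{err}(y',H)\ge1$ on every transcript. Therefore
$$1-2V\le\sum_l\min(\psi_{y,l}+\psi_{y',l}).\tag{6}$$
If $y[l]=y'[l]$, the two functions have mean zero under the same distribution, so the minimum is at most $0$.

Suppose instead that $y[l]\ne y'[l]$. Write $m=m_y[l]$ and $m'=m_{y'}[l]$, where by symmetry $m\le m'$. Let $P,P'$ be the product distributions with means $gy[l]$ and $gy'[l]$. Then
$$K:=\sum\frac{P'^2}{P}=\Big(1+\frac{4g^2}{1-g^2}\Big)^N\le e^{22\gamma^2N}.\tag{7}$$
The functions $f=\psi_{y,l}+m$ and $f'=\psi_{y',l}+m'$ are nonnegative, with $\mathbb E_Pf=m$ and $\mathbb E_{P'}f'=m'$. For $\Lambda\ge K/2$,
$$\min(f+f')\cdot\sum\min(\Lambda P,P')\le\Lambda m+m'.$$
Since $(x-\Lambda)_+\le x^2/(4\Lambda)$, the sum on the left is at least $1-K/(4\Lambda)$. Its reciprocal is thus at most $1+K/(2\Lambda)\le2$. It follows that
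$$\min(\psi_{y,l}+\psi_{y',l})\le2\Lambda m+\frac{Km'}{2\Lambda}.$$
Choose $\Lambda=\frac K2\sqrt{m'/m}$, or let $\Lambda\to\infty$ if $m=0$. The resulting bound is $(K+1)\sqrt{mm'}\le2K\sqrt{mm'}$.

Now (6) gives
$$\sum_{l:\,y[l]\ne y'[l]}\sqrt{m_y[l]m_{y'}[l]}\ge\frac1{4K}.$$
In particular $V>0$. By (5) there are probability vectors $p_y\ge m_y/V$, and these show that $A\le4KV$. ∎

**Corollary 6.** For every family with a conflicting pair,
$$N_{\rm lw}=\Theta\Big(\frac1{\gamma^2}\ln\frac A\epsilon\Big).$$

### 3.2. Joint Algorithm

From now on we assume that no member of $\mathcal Y$ contains another, as is the case when all have the same size. Any two members then conflict. If the task is to output the label set itself, all our proofs apply to every family, with "conflicting" read as "distinct".

**Definition 7. (Survival Dimension)** Consider the following game with parameter $g$. Initially every $y\in\mathcal Y$ is alive. In each round, Booster chooses a probability vector $\mu_y$ for every living $y$. Adversary then chooses one vector $z\in\{-1,1\}^k$. A set $y$ stays alive if $\mu_y\cdot(y\circ z)\ge g$.

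Let $R_g$ be the largest number of rounds after which Adversary can guarantee that two sets are alive. The *survival dimension* is $R=R_{1/2}$, for which the survival rule is $\mu_y(y\ne z)\le1/4$.

**Lemma 8.** If $N\le R_g$, then $V(N,g)\ge1/2$. In particular, $R\le8\ln(2A)$.

*Proof.* Let Booster play the normalized vectors $c_y^i$ of (1), using Adversary's earlier moves as the history. If a vector is zero, it plays arbitrarily. Adversary can produce a transcript on which two sets survive. For both sets, every summand in (1) is nonpositive. Their errors add up to at least $1$, so $2V(N,g)\ge1$. The last claim follows from (4) with $g=1/2$. ∎

**Algorithm Details.** Fix a strategy for Booster that leaves at most one survivor after $R+1$ rounds. A block of weak predictions simulates one round of the game, but it sometimes fails, and the decoder cannot tell when. We therefore try all possibilities and then resolve the resulting list. Narrowing to a list before boosting is also the approach of Brukhim et al. (2023).

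1. Take $n=2(R+1)+\lceil8\ln(2/\epsilon)\rceil$ blocks of $\lceil6/\gamma^2\rceil$ predictions. Let $z^1,\dots,z^n$ be their coordinatewise majorities.
2. Run the strategy against every subsequence of length $R+1$. Put all final survivors in a list $\mathcal L$.
3. Apply the decoder of OnlineBAW for the family $\mathcal L$ to $\lceil2\gamma^{-2}\ln(2\cdot4^n/\epsilon)\rceil$ further predictions. If $|\mathcal L|\le1$, simply output a ranking correct for $\mathcal L$.

**Theorem 9. (Joint Upper Bound)**
$$N_{\rm all}=O\Big(\frac{R+\ln(1/\epsilon)}{\gamma^2}\Big).$$

*Proof.* By Lemma 2(b), it suffices to show that this decoder has error at most $\epsilon$ against any valid source for $y$ with edge $\gamma$.

Go through the blocks in order. *Accept* a block if $y$ survives when its majority is played after those of the previously accepted blocks. After $R+1$ acceptances, accept all remaining blocks.

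Given the earlier blocks, the Azuma–Hoeffding inequality shows that each coordinate of the next majority is wrong with probability at most $e^{-3}<1/16$. The vector $\mu_y$ is determined by the earlier blocks. By Markov's inequality, the next block is accepted with probability at least $3/4$. So at least $n/2\ge R+1$ blocks are accepted, except with probability $e^{-n/8}\le\epsilon/2$. In that case $y\in\mathcal L$.

The list has at most $2^n$ members. Choose a distinguishing label for each pair, and let every $p_y$ be uniform on the chosen labels. This shows $A(\mathcal L)\le4^n$. Given the blocks, the remaining predictions form a valid source. By (4), the last step fails with probability at most $\epsilon/2$. ∎

**Theorem 10. (Joint Lower Bound)**
$$N_{\rm all}=\Omega\Big(\frac R\gamma+\frac{\ln(1/\epsilon)}{\gamma^2}\Big).$$

*Proof.* Put $g=2\gamma$. By Lemma 2(c), it suffices to bound $V(N,g)$.

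For the second term, fix two sets $y,y'$. Let each prediction independently equal the true one with probability $(1+g)/2$, and the other one otherwise. These sources $P,P'$ are valid. By Cauchy–Schwarz, the average error of any decoder is at least
$$\tfrac12\sum\min(P,P')\ge\tfrac14\Big(\sum\sqrt{PP'}\Big)^2=\tfrac14(1-g^2)^N.$$

For the first term, Lemma 8 and the minimax theorem give a distribution of $y$ and sources of length $R$ and edge $1/2$ that force error $1/2$. We dilute them. Each of $N$ steps is independently *active* with probability $2g$. An active step emits the next prediction of the original source, or $y$ once that source is exhausted. An inactive step emits a uniformly random vector. The new sources are valid with edge $g$.

If $N\le R/(4g)$, then with probability at least $1/2$ there are at most $R$ active steps. This event is independent of $y$ and of the original transcript. On it, the new transcript is a randomized function of the original one. Hence $V(N,g)\ge1/4$. ∎

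Thus $N_{\rm all}=\Theta(R+\ln(1/\epsilon))$ at every fixed edge, with constants independent of the family. Section 4 shows that both powers of $\gamma$ multiplying $R$ occur.

**Comparison with OnlineBAW.** Let $Q$ be the least number of adaptive questions "is label $l$ relevant?" that suffices to identify any member of $\mathcal Y$. Then $A\le Q$. Indeed, let $p_y$ put weight at least $1/Q$ on each label queried for $y$. The query paths of two sets first diverge at a label that is queried for both and distinguishes them.

View $\mathcal Y$ as a matrix whose rows are label sets. Let $d$ be the larger of the VC dimensions of its rows and of its columns.

**Theorem 11. (Survival and Query Complexity)**
$$\frac{\ln Q}{6\ln(32d)}-2\ \le\ R\ \le\ 8\ln(2A)\ \le\ 8\ln(2Q).$$

The upper bounds have been shown. The lower bound is proved in Appendix A. A family needs many questions only if it is very large or has a subfamily that every label splits unevenly. In the first case, Adversary can ensure that the logarithm of the number of survivors falls by at most a factor $32d$ per round. In the second, it can ensure this for the number itself.

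Combining Corollary 6 with Theorems 10 and 11 bounds the value of joint training.

**Corollary 12.**
$$N_{\rm all}\le N_{\rm lw}\le O\Big(\frac{\ln 2d}{\gamma}\Big)N_{\rm all}.$$
For fixed $\gamma$ and $d$, both numbers are $\Theta(\ln(Q/\epsilon))$.

## 4. EXAMPLES

Table 1 lists five families. The first three have $d\le2$, and $Q$ is of order $k$, $\ln k$ and $\ln k$ respectively, so Corollary 12 applies. In the fourth, uniform weights show that $A$ is bounded. The last is treated in Theorem 14.

**Table 1: Order of the Number of Learners for Fixed $\gamma$ and $\epsilon$**

| label sets | label-wise | arbitrary |
|---|---|---|
| singletons | $\ln k$ | $\ln k$ |
| root-to-leaf paths in a complete binary tree | $\ln\ln k$ | $\ln\ln k$ |
| intervals of length $k/2$ | $\ln\ln k$ | $\ln\ln k$ |
| a code with constant relative distance | $1$ | $1$ |
| sparse output code, $d=\lfloor\sqrt m\rfloor$ | $\ln m$ | $1$ |

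**Taxonomies.** Let the labels be the non-root nodes of a complete binary tree of depth $D$, so that $D=\Theta(\ln k)$. The label sets are the paths to the leaves.

**Theorem 13.** If $\gamma\le1/40$ and $D\ge\gamma^{-6}$, then $N_{\rm all}$ and $N_{\rm lw}$ are both $\Theta(\gamma^{-2}\ln(D/\epsilon))$.

Independent errors cannot give this lower bound. Suppose that all predicted signs are independent with edge at least $\gamma$, and choose the path with the most votes. There are $2^{j-1}$ competing paths that differ from the truth on $2j$ labels. By Hoeffding's inequality, the error is at most $\sum_{j\ge1}2^{j-1}e^{-j\gamma^2N}$. This is below $\epsilon$ for some $N=O(\gamma^{-2}\ln(1/\epsilon))$, whatever the depth.

**Sparse Output Codes.** Let the labels be all subsets of $\{1,\dots,m\}$ of size at most $d$. The label set $y_j$ consists of the labels that contain $j$. Each label belongs to at most $d$ label sets, so both VC dimensions are at most $d$.

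**Theorem 14.** If $d\ge(16/\gamma)^4$, $m\ge d^2$ and $\epsilon\le\gamma$, then
$$N_{\rm lw}=\Theta\Big(\frac{\ln(m/\epsilon)}{\gamma^2}\Big),\qquad N_{\rm all}=\Theta\Big(\frac{\ln m}{\gamma\ln d}+\frac{\ln(1/\epsilon)}{\gamma^2}\Big).$$

For large $m$, this attains the factor in Corollary 12. Both theorems are proved in Appendix B.

## 5. CONCLUSION

The adversary bound determines how many learners a label-wise booster needs. The survival dimension does the same for arbitrary boosters at a fixed edge. For families of bounded VC dimension, suitably weighted binary relevance with a good decoder is within a factor $O(1/\gamma)$ of the best booster. For richer families it can be worse by an unbounded factor.

Two questions remain. For arbitrary boosters, we have found the extreme rates $R/\gamma$ and $R/\gamma^2$, but not a formula for the dependence on $\gamma$ of each individual family. We have also not optimized computation. OnlineBAW enumerates $\mathcal Y$, and the joint boosters obtain their weights from an exponentially large linear program, with an additive term in the mistake bound that we have not bounded explicitly.

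## Appendix A. COMPLETE PROOF OF THEOREM 11

We use the packing theorem of Haussler (1995). If $F$ has VC dimension at most $d\ge1$ and $\nu$ is a probability vector, then a subset of $F$ with all pairwise distances $\nu(y\ne y')>\eta$ has at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$ members. By taking a maximal such subset, we can partition $F$ into at most $(30/\eta)^d$ cells of diameter at most $2\eta$.

**Lemma 15. (Large Families)** Let $F$ have VC dimension at most $d$, with $\log_2|F|\ge768d$. For any probability vectors $(\mu_y)_{y\in F}$, there is a vector $z$ such that $\mu_y(y\ne z)\le1/4$ for at least $|F|^{1/(32d)}$ members of $F$.

*Proof.* Put $B=2^{\lfloor\log_2|F|/(16d)\rfloor-22}$. Then
$$|F|\ge(2^{22}B)^{16d}\qquad\text{and}\qquad B/2\ge|F|^{1/(32d)}.$$

We build nested partitions of $F$ at depths $0,\dots,15$, starting from the single cell $F$. For a cell $U$, let $\nu_U$ be the average of $\mu_y$ over $y\in U$. Let $\omega_U$ be the sum of these averages over $U$ and its ancestors, so that $\|\omega_U\|_1\le16$. Apply the packing theorem to $\omega_U/\|\omega_U\|_1$ with $\eta=2^{-17}/B$. This splits $U$ into at most $(2^{22}B)^d$ children, each of $\omega_U$-diameter at most $2^{-12}/B$. Fix a representative $r_U$ in every cell.

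Draw $y_1$ uniformly from $F$ and, independently, a uniform depth $a\in\{0,\dots,15\}$. Let $U$ be the cell of $y_1$ at depth $a$, and draw $y_2,\dots,y_B$ independently and uniformly from $U$. The $B$ samples are exchangeable.

Say that index $j$ *claims* label $l$ if $\mu_{y_j}[l]>64B\,\omega_U[l]$. If exactly one index $j$ claims $l$, set $z[l]=y_j[l]$. Otherwise set $z[l]=r_U[l]$.

Now draw $l$ from $\mu_{y_1}$. Let $\omega^-$ be the vector $\omega$ of the parent of $U$, or zero if $a=0$. If $z[l]\ne y_1[l]$, one of three events occurs.

1. Some $j\ge2$ claims $l$. Given $y_1$, $a$ and $l$, each $\mu_{y_j}[l]$ has mean $\nu_U[l]\le\omega_U[l]$. Markov's inequality and a union bound give probability at most $1/64$.
2. We have $64B\,\omega^-[l]<\mu_{y_1}[l]\le64B\,\omega_U[l]$. The values $\omega[l]$ are nondecreasing along the cells of $y_1$, so for fixed $y_1$ and $l$ this holds at no more than one depth. The probability is at most $1/16$.
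3. We have $\mu_{y_1}[l]\le64B\,\omega^-[l]$ and $y_1[l]\ne r_U[l]$. Given $y_1$ and $a$, the probability is at most $64B\,\omega^-(y_1\ne r_U)\le1/64$.

Each partition has at most $(2^{22}B)^{15d}$ cells. So $y_1$ equals another sample with probability at most
$$B\,\mathbb E\frac1{|U|}\le\frac{B(2^{22}B)^{15d}}{|F|}\le2^{-22}.$$

Let $e_j=1$ if $y_j$ is repeated, and $e_j=\mu_{y_j}(y_j\ne z)$ otherwise. We have shown that $\mathbb Ee_1<1/8$. By symmetry, some outcome has average $e_j$ below $1/8$. In that outcome at least $B/2$ indices have $e_j\le1/4$, and their label sets are distinct. ∎

**Lemma 16. (Unbalanced Families)** Let $F\subseteq\mathcal Y$ have at least two members, and let $M\ge2^{12}$. Suppose that on every label, the minority value is taken by at most $|F|/M$ members of $F$. Then
$$R\ge\frac{\ln(M^{1/3}/4)}{\ln(32d)}-1.$$

*Proof.* Say that $y$ *deviates* on a label if it takes the minority value. Since some member deviates somewhere, $|F|\ge M$.

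We first find $m=\lfloor M^{1/3}\rfloor$ distinct members such that at most $2d$ of them deviate on any label. The method is the usual double-sampling argument. Draw $m$ members, followed by $m'=\lfloor M/2\rfloor$ more, independently and uniformly.

Suppose that some label has more than $2d$ deviations in the first sample. With conditional probability at least $1/2$, it has none in the second. By Sauer's lemma for the columns, the labels produce at most $2(m+m'+1)^d\le2M^d$ sets of deviating positions. After a random permutation of the samples, a fixed set of at least $2d+1$ positions lies within the first sample with probability at most
$$(m/m')^{2d+1}\le M^{-d-1/2}.$$
So the supposed event has probability at most $4/\sqrt M\le1/16$. A repetition in the first sample has probability at most $m^2/M\le1/16$. The required members therefore exist.

Adversary considers only these members. In each round, it selects each living one independently with probability $1/(16d)$. It lets $z$ take the minority value exactly on the labels where some selected member deviates.

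For a selected $y$, the vector $z$ is correct wherever $y$ deviates. On any other label it is wrong with probability at most $1/8$. Hence $y$ survives with conditional probability at least $1/2$, and some choice of $z$ keeps at least a $1/(32d)$ fraction alive. Two sets thus survive $n$ rounds whenever $(32d)^n\le m/2$. Finally, $m/2\ge M^{1/3}/4$. ∎

*Proof of Theorem 11.* We use the greedy splitting bound, as in Servedio and Gortler (2004). Let $1/M$ be the minimum, over subfamilies with at least two members, of the largest minority fraction of a label. Then $M\ge2$. Asking about the most balanced label always eliminates at least a $1/M$ fraction of the candidates, so
$$Q\le1+M\ln(|\mathcal Y|/2)\le M\log_2|\mathcal Y|.$$
Thus $M$ or $\log_2|\mathcal Y|$ is at least $\sqrt Q$.

Suppose that $\log_2|\mathcal Y|\ge\sqrt Q$. Repeated use of Lemma 15 keeps two sets alive for $n$ rounds whenever $24(32d)^n\le\sqrt Q$. Hence $R\ge\ln Q/(2\ln(32d))-2$.

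Otherwise $M\ge\sqrt Q$. If $M\ge2^{12}$, Lemma 16 gives the claim. If not, then $Q<2^{24}$ and the claimed lower bound is negative. ∎

## Appendix B. SPECIFIC BOUNDS FOR THE EXAMPLES

*Proof of Theorem 13.* The upper bound follows from $A\le Q\le D$. For the lower bound, put $g=2\gamma\le1/20$. By Lemma 2(c), Lemma 8 and Theorem 10, it suffices to prove $R_g=\Omega(g^{-2}\ln D)$.

Suppose that the survivors include the leaves of a subdivided complete binary tree of height $b\ge g^{-3}$. Consider only these $2^b$ paths. Adversary answers correctly on the labels where they all agree. The other labels form one group for each subdivided edge, and each path contains $b$ groups.

Let $P_0$ give each group a common sign with mean $-2g$, independently across groups. Let $P_y$ change the mean to $2g$ on the groups of $y$. Under $P_y$, the variable $\mu_y\cdot(y\circ z)$ is at most $1$ and has mean at least $2g$. So $y$ survives with probability at least $g$. The calculation in (7) gives $\sum P_y^2/P_0\le e^{22g^2b}$. By Cauchy–Schwarz,
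$$P_0(y\text{ survives})\ge g^2e^{-22g^2b}\ge e^{-24g^2b},$$
where the last step uses $b\ge g^{-3}$.

Adversary can therefore keep this fraction of the living paths in every round. After $\lfloor1/(400g^2)\rfloor$ rounds, at least $2^{0.91b}$ remain.

A set of leaves that spans no subdivided complete tree of height $a+1$ has size at most $\sum_{i\le a}\binom bi$. This follows by induction, since at most one of the two main subtrees can contain such a tree of height $a$. For $a=\lfloor b/4\rfloor$, the sum is at most $2^{0.82b}$. So the survivors span such a tree of height greater than $b/4$.

Starting from $b=D$, we can repeat this at least $\log_4(Dg^3)\ge\frac12\log_4D$ times. ∎

*Proof of Theorem 14.* We start with $N_{\rm lw}$. Clearly $A\le Q\le m$. Given probability vectors $p_j$, put $a_l=\sum_{j\in l}p_j[l]$ and $b_l=\sum_{j\notin l}p_j[l]$. By Cauchy–Schwarz, the left side of (2), summed over the $m(m-1)$ ordered pairs, is at most
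$$2\sum_l\sqrt{da_l}\sqrt{mb_l}\le\sqrt{dm}\sum_l(a_l+b_l)=m\sqrt{dm}.$$
Thus $A\ge(m-1)/\sqrt{dm}\ge m^{1/4}/2$, and Corollary 6 applies.

A negative answer eliminates at most $d$ candidates, so $Q\ge(m-1)/d$. Theorems 10 and 11 then give the lower bound on $N_{\rm all}$.

For the upper bound, we construct a decoder and apply Lemma 2(b). The decoder keeps a distribution $\pi$ over $\{1,\dots,m\}$, initially uniform. Call $j$ *heavy* if $\pi_j\ge4/d$, and *light* otherwise. Let $I$ be a random set that contains each light $j$ independently with probability $q_j=d\pi_j/8<1/2$.

On receiving a prediction $h$, extend it by zero to sets larger than $d$. Put $u_j=0$ for heavy $j$. For light $j$, put
$$u_j=\tfrac12\Big(\mathbb E\big[h[I]\mid j\in I\big]-\mathbb E\big[h[I]\mid j\notin I\big]\Big).$$
Update $\pi_j\leftarrow\pi_je^{\lambda u_j}/Z$, where $\lambda=\frac14\ln d\ge1$ and $Z$ normalizes.

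Bessel's inequality for the standardized indicators of $\{j\in I\}$ gives $\sum_j4q_j(1-q_j)u_j^2\le1$, the sum being over light $j$. Hence $\sum_j\pi_ju_j^2\le4/d$, and
$$Z\le1+e^\lambda\sum_j\pi_j|u_j|\le1+2d^{-1/4}\le e^{\lambda\gamma/8}.\tag{8}$$

Let $y_j$ be the true set. While $j$ is light, validity gives $u_j$ a conditional mean of at least
$$\gamma\,\mathbb P(|I\setminus\{j\}|<d)\ge7\gamma/8,$$
by Markov's inequality and $\mathbb E|I|\le d/8$. Run
$$n=\Big\lceil\frac{16\ln m}{\gamma\ln d}+\frac{8\ln(2/\epsilon)}{\gamma^2}\Big\rceil$$
steps. Suppose that $j$ is light at every step. Since $\pi_j\le1$ at the end, (8) shows that its values $u_j$ add up to at most
$$\frac{\ln m}{\lambda}+\frac{\gamma n}8\le\frac{3\gamma n}8.$$
Apply the Azuma–Hoeffding inequality, replacing the increments by $\gamma$ once $j$ has been heavy. The probability of this event is at most $e^{-\gamma^2n/8}\le\epsilon/2$.

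Let $\mathcal L$ consist of the candidates that were heavy at some step. Its size $L$ is at most $nd/4$, and we may assume $L\ge2$. A uniformly random subset of $\mathcal L$ of size $\min\{d,\lfloor L/2\rfloor\}$ is a label. It separates any given pair with probability at least $\min\{d/L,1/3\}$. Therefore $A(\mathcal L)\le n+3$.

By (4), another $\lceil2\gamma^{-2}\ln(2(n+3)/\epsilon)\rceil$ predictions resolve the list with error at most $\epsilon/2$. Since $\ln(n+3)\le\gamma^2(n+3)+2\ln(1/\gamma)$ and $\epsilon\le\gamma$, the total number of predictions is $O(n)$. ∎
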